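# Exponential Inadmissibility of Bayesian Classification for Regular Multiparameter Families of Finite-Alphabet Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite-alphabet sources are to be classified from training sequences whose lengths are proportional to the test length. The Bayesian rule and its generalized likelihood ratio approximation are asymptotically optimal when the error is averaged over the parameters. It is shown that a single other rule has error exponents at least as large for all sources in the family, and strictly larger for an open set of them. This holds for every compact family of stationary sources with Hölder continuous log conditional probabilities that contains a regular analytic piece other than a one-parameter exponential family. Markov and hidden Markov models with probabilities bounded away from zero are included. For two nearby sources in a one-parameter exponential family, no such improvement is possible. In the family of all memoryless sources on five or more letters, the improvement is strict for almost every choice of sources. For two classes with unequal training ratios, the exponent of the average error probability can be raised by an explicit factor near any regular source, with no loss elsewhere.**

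## I. Introduction

WHEN sources are known only through training data, one would like to know whether anything can be gained by a better decision rule. Merhav and Ephraim [1] showed that a generalized likelihood ratio rule attains the error exponent of Nádas's Bayesian rule [2]. Together with their experiments, this led them to expect progress from better models rather than better rules. Their criterion, however, averages the error over the posterior distribution of the sources. This paper considers the error probability under the sources that actually generate the data. In that sense both rules can be improved, even when the model is correct.

Let $\Lambda$ be a family of sources on a finite alphabet $\boldsymbol U$, and let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_M)\in\Lambda^M$ be unknown. Source $\lambda_i$ produces a training sequence $y_i$ of length $n_i$. Under hypothesis $H_i$ it also produces the test sequence $x$ of length $n$. The sequences are independent, so $z=(x,y_1,\dots,y_M)$ has probability

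$$p_i(z|\boldsymbol\lambda)=p(x|\lambda_i)\prod_{j=1}^M p(y_j|\lambda_j).\tag{1.1}$$

The approximate Bayesian (AB) rule of [1] selects the index that maximizes

$$\mu_i=\frac{\max_\lambda\,[p(x|\lambda)p(y_i|\lambda)]}{\max_\lambda p(y_i|\lambda)}.\tag{1.2}$$

We say that a rule $\Omega$ is of *Bayesian type* if it maximizes scores that equal $\mu_ie^{o(n)}$ uniformly in the data. For the families below, this includes the Bayesian rule with any fixed prior of full support, and the grid versions in [1]. Indeed, for each $\gamma>0$ there are finitely many open sets of parameters such that, whatever the data, the likelihood is within a factor $e^{n\gamma}$ of its maximum throughout one of them for large $n$.

Let $\alpha_i(\boldsymbol\lambda)=P_\Omega(e|H_i,\boldsymbol\lambda)$ be the error probability of $\Omega$ under (1.1). Another rule $\Omega'$ has *no loss* if $P_{\Omega'}(e|H_i,\boldsymbol\lambda)\le e^{o(n)}\alpha_i(\boldsymbol\lambda)$ for all $i$ and $\boldsymbol\lambda$. It *gains at* $\boldsymbol\lambda$ if, for every $i$,

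$$\limsup_{n\to\infty}\frac1n\log\frac{P_{\Omega'}(e|H_i,\boldsymbol\lambda)}{\alpha_i(\boldsymbol\lambda)}<0.\tag{1.3}$$

If some rule has no loss and gains somewhere, we call $\Omega$ *exponentially inadmissible*. The competitor studied here, $\Omega^+$, selects the index that maximizes

$$f_i(z)=\sup_{\boldsymbol\lambda\in\Lambda^M}\frac{p_i(z|\boldsymbol\lambda)}{\alpha_i(\boldsymbol\lambda)},\tag{1.4}$$

with $0/0=0$. This is the competitive minimax construction of Feder and Merhav [3], with the error probability of $\Omega$ as the benchmark. That it has no loss follows from their argument. Our contribution is to show when it gains.

Threshold tests based on statistics like (1.2) are optimal in Neyman–Pearson formulations [4]–[6]. Levitan and Merhav [7] gave a variational formula for the best exponent of one kind of error when the other is prescribed as a function of the sources, and Li and Wang [8] extended it to sequential sampling. These results do not say whether the exponents of (1.2) lie on the optimal tradeoff. Generalized likelihood ratios are known to be suboptimal in some other problems [9]. The closest precedent is the uniform improvement obtained by Shayevitz and Feder [10] for fading channels. In classification, failure is known when the alphabet grows with $n$ [11], and minimax sample sizes are known up to constant factors [12]. We know of no earlier exponential domination of (1.2) for the standard source families on a fixed alphabet. As in Stein's theorem [13], the phenomenon depends on dimension, and it occurs even in full exponential families.

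Section II states and proves the main theorem, with two calculations deferred to the Appendix. Section III gives a global result for memoryless sources and examines the size of the gain. Section IV treats hidden Markov models (HMM's), and Section V concludes.

## II. Inadmissibility of the AB Decision Rule

Three assumptions are used.

A1) $n_i/n\to c_i\in(0,\infty)$ for each $i$.

A2) Every $\lambda\in\Lambda$ is a stationary source, and the functions $\ell_\lambda=\log P_\lambda(x_0|x_{-1},x_{-2},\dots)$ form a compact set in a space of Hölder continuous functions on one-sided sequences.

A3) $\Lambda$ contains a *regular piece* $W$. This is a relatively open subset, homeomorphic to a connected open set in $\boldsymbol R^d$, $d\ge1$, on which $\lambda\mapsto\ell_\lambda$ is real analytic and the Fisher information rate is nonsingular.

Write $Q(f)=\int f\,dQ$. We write $f\equiv g$ if $Q(f-g)$ is the same for all stationary $Q$. The piece $W$ is an *exponential family* if, modulo $\equiv$, its functions $\ell_\lambda$ lie in an affine space of dimension $d$.

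*Theorem 1:* Assume A1–A3 and let $\Omega$ be of Bayesian type.

a) The rule $\Omega^+$ has no loss, uniformly on $\Lambda^M$.

b) Suppose that $W$ is not a one-parameter exponential family. Then $\Omega^+$ gains on an open subset of $W^M$ that has Lebesgue density one at $(\lambda_0,\dots,\lambda_0)$ for almost every $\lambda_0\in W$.

c) Suppose that $W$ is a one-parameter exponential family, $M=2$, and $\lambda_0\in W$. If $\lambda_1\ne\lambda_2$ are close enough to $\lambda_0$, then no rule with no loss satisfies (1.3) for either value of $i$.

Thus, outside the one-parameter exponential case, all $M$ error exponents can be raised at once for nearly all sets of easily confused sources. No exponent is lowered anywhere in return.

### A. Preliminaries

Let $h(Q)$ be the entropy rate, and give the stationary measures their compact weak topology. We use two standard facts [14], [15].

1) For Hölder $f$, the maximum $\Psi(f)=\max_Q[h(Q)+Q(f)]$ is attained at a unique measure $Q[f]$, and $Q[f]=Q[g]$ if and only if $f\equiv g$. The function $\Psi$ is real analytic, with $\Psi'(f)g=Q[f](g)$. Also $\Psi''(f)(g,g)\ge0$, with equality if and only if $g\equiv0$. Finally, $\Psi(\ell_\lambda)=0$ and $Q[\ell_\lambda]=\lambda$.

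2) Let $Q_x$ be the empirical measure of the periodic extension of $x$. Then $\log p(x|\lambda)=nQ_x(\ell_\lambda)+O(1)$ uniformly. Under $\lambda$, the measure $Q_x$ satisfies the large deviations principle with rate $D(Q\|\lambda)=-h(Q)-Q(\ell_\lambda)$. This rate is affine and lower semicontinuous in $Q$, and vanishes only at $Q=\lambda$.

The Fisher information is $\Psi''(\ell_\lambda)(\partial_j\ell_\lambda,\partial_k\ell_\lambda)=-\lambda(\partial_j\partial_k\ell_\lambda)$. By A3, the $\partial_j\ell_\lambda$ are therefore linearly independent modulo $\equiv$.

Consider classes 1 and 2. Let $\tau=(Q_0,Q_1,Q_2)$ be a triple of stationary measures, representing $x,y_1,y_2$. Put $L(m)=\max_\lambda m(\ell_\lambda)$ and

$$J_i=L(Q_0)+c_iL(Q_i)-L(Q_0+c_iQ_i),\qquad G=J_1-J_2.\tag{2.1}$$

These functions are continuous. We have $J_i\ge0$, with equality exactly when $Q_0(\ell_\lambda)$ and $Q_i(\ell_\lambda)$ have a common maximizer. At the empirical triple, $n^{-1}\log\mu_i=L(Q_0)-J_i+o(1)$. Define

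$$\begin{gathered}I_i(\tau;\boldsymbol\lambda)=D(Q_0\|\lambda_i)+c_1D(Q_1\|\lambda_1)+c_2D(Q_2\|\lambda_2),\\ E_1(\boldsymbol\lambda)=\inf_{G>0}I_1,\qquad E_2(\boldsymbol\lambda)=\inf_{G<0}I_2,\qquad K_i(\boldsymbol\lambda)=\{\tau:I_i\le E_i\}.\end{gathered}\tag{2.2}$$

The $E_i$ are continuous in $\boldsymbol\lambda$. The large deviations lower bound gives

$$\alpha_i(\boldsymbol\lambda)\ge\exp\{-n[E_i(\boldsymbol\lambda)+o(1)]\},\qquad i=1,2,\tag{2.3}$$

and by A2 this is uniform in $\boldsymbol\lambda$.

The sets $K_i$ are compact and convex, and

$$G\le0\ \text{ on }K_1,\qquad G\ge0\ \text{ on }K_2.\tag{2.4}$$

Indeed, if $E_1>0$, then $K_1$ is the closure of $\{I_1<E_1\}$. If $E_1=0$, its only point is $(\lambda_1,\lambda_1,\lambda_2)$, where $J_1=0$. The same applies to $K_2$.

A *contact* of the pair $(\lambda_1,\lambda_2)$ is a triple in $K_1(\boldsymbol\lambda)\cap K_2(\boldsymbol\lambda')$ for some pair $\boldsymbol\lambda'\in\Lambda^2$. By (2.4), $G=0$ at a contact.

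*Lemma 1:* If $(\lambda_1,\lambda_2)$ has no contact, then under $H_1$ the probability that $\Omega^+$ selects class 2 is exponentially smaller than $\alpha_1(\boldsymbol\lambda)$, whatever the other sources are.

*Proof:* It suffices to consider subsequences along which $-n^{-1}\log\alpha_1(\boldsymbol\lambda)$ has a limit $a$. By (2.3), $a\le E_1(\boldsymbol\lambda)$. Let $\bar I_i=I_i+\sum_{j\ge3}c_jD(Q_j\|\lambda_j)$, and consider the following function of $(Q_0,\dots,Q_M)$:

$$\Delta=\bar I_1(\,\cdot\,;\boldsymbol\lambda)-a-\min_{\boldsymbol\lambda'}\,[\bar I_2(\,\cdot\,;\boldsymbol\lambda')-E_2(\boldsymbol\lambda')].$$

The entropies cancel, so $\Delta$ is continuous. By (1.4) and (2.3), $f_2\ge f_1$ implies $\Delta\ge-o(1)$ at the empirical measures.

Since there is no contact, the lower semicontinuous function $I_2-E_2$ is positive on the compact set $K_1(\boldsymbol\lambda)\times\Lambda^2$. It is thus at least some $\eta>0$ there. Hence $\Delta\le-\eta$ wherever $\bar I_1\le a$. The minimum of $\bar I_1$ over the compact set $\{\Delta\ge-\eta/2\}$ therefore exceeds $a$. The large deviations upper bound completes the proof. ∎

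### B. Contacts of Nearby Sources

Fix $\lambda_0\in W$, and choose coordinates in which its Fisher information is the identity. Put

$$s_i=\frac{c_i}{1+c_i},\qquad\sigma_i=\sqrt{s_i}.$$

As $Q\to\lambda_0$, the function $\lambda\mapsto Q(\ell_\lambda)$ converges uniformly on $\Lambda$, and its derivatives converge uniformly near $\lambda_0$. Hence, for $Q$ near $\lambda_0$, it has a unique maximizer $\nu(Q)$, near which its Hessian is close to minus the identity.

For a triple near $(\lambda_0,\lambda_0,\lambda_0)$, let $\nu_k=\nu(Q_k)$, and let $\rho_i$ be the maximizer for $Q_0+c_iQ_i$. As all measures and sources tend to $\lambda_0$, Taylor's theorem gives

$$\begin{gathered}\rho_i=\nu_0+s_i(\nu_i-\nu_0)+o(|\nu_i-\nu_0|),\qquad J_i=\left(\tfrac{s_i}2+o(1)\right)|\nu_i-\nu_0|^2,\\ D(Q\|\lambda)=D(Q\|\nu(Q))+\left(\tfrac12+o(1)\right)|\lambda-\nu(Q)|^2.\end{gathered}\tag{2.5}$$

We consider sequences of pairs for which

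$$\lambda_1,\lambda_2\to\lambda_0,\qquad\epsilon=|\lambda_2-\lambda_1|>0,\qquad(\lambda_2-\lambda_1)/\epsilon\to v.\tag{2.6}$$

A sequence of parameters has *position* $q\in\boldsymbol R$ if it equals $\lambda_1+\epsilon(qv+o(1))$.

*Lemma 2:* Under (2.6),

$$E_1=\left(\frac{s_2}{4(1+\sigma_1\sigma_2)}+o(1)\right)\epsilon^2.\tag{2.7}$$

For any triples with $G\ge0$ and $I_1\le E_1$, the parameters $\nu_k$ and $\rho_i$ have positions $q_k$ and $r_i$ that satisfy

$$q_1<r_1<q_0<r_2<q_2,\qquad\sigma_1(q_0-q_1)=\sigma_2(q_2-q_0).\tag{2.8}$$

*Proof:* Consider minimizing $\frac12(|w_0|^2+c_1|w_1|^2+c_2|w_2-v|^2)$ subject to $\sigma_1|w_0-w_1|\ge\sigma_2|w_0-w_2|$. By the triangle inequality, the constraint implies

$$\sigma_2\le(\sigma_1+\sigma_2)|w_0|+\sigma_1|w_1|+\sigma_2|w_2-v|.$$

Since $(\sigma_1+\sigma_2)^2+s_1/c_1+s_2/c_2=2(1+\sigma_1\sigma_2)$, the Cauchy–Schwarz inequality bounds the minimum from below by the constant in (2.7). Equality holds at exactly one point. There $w_k=q_kv$, with $q_2-q_0=1/2$ and $q_0-q_1=\sigma_2/(2\sigma_1)$.

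Approach this point through points that satisfy the constraint strictly, and take $Q_k$ to be the source $\lambda_1+\epsilon w_k$. By (2.5), this gives the upper bound in (2.7).

Triples with $I_1\le E_1=O(\epsilon^2)$ tend to $(\lambda_0,\lambda_0,\lambda_0)$. If also $G\ge0$, then (2.5) shows that the vectors $(\nu_k-\lambda_1)/\epsilon$ are bounded, and that their limit points are feasible with at most the minimum cost. This proves the lower bound and (2.8). ∎

*Lemma 3:* Suppose that the pairs in (2.6) have contacts $\tau\in K_1(\boldsymbol\lambda)\cap K_2(\boldsymbol\lambda')$. Put

$$g_0=\ell_{\rho_2}-\ell_{\rho_1},\qquad g_1=\ell_{\nu_1}-\ell_{\rho_1},\qquad g_2=\ell_{\rho_2}-\ell_{\nu_2}.$$

Far enough along the sequence, there are $t,t'\ge0$ such that

$$\begin{aligned}Q_0&=Q[\ell_{\lambda_1}+tg_0]=Q[\ell_{\lambda_2'}-t'g_0],\\Q_1&=Q[\ell_{\lambda_1}+tg_1]=Q[\ell_{\lambda_1'}-t'g_1],\\Q_2&=Q[\ell_{\lambda_2}+tg_2]=Q[\ell_{\lambda_2'}-t'g_2].\end{aligned}\tag{2.9}$$

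Moreover, $u=t+t'$ has a finite positive limit.

*Proof:* The maximizers in (2.1) are unique and $G(\tau)=0$. The derivative of $G$ at $\tau$ along the segment to any triple $\tilde\tau$ is therefore

$$B(\tilde\tau)=\tilde Q_0(g_0)+c_1\tilde Q_1(g_1)+c_2\tilde Q_2(g_2),$$

and $B(\tau)=0$. By (2.4) and convexity, $\tau$ maximizes $B$ over $K_1(\boldsymbol\lambda)$ and minimizes it over $K_2(\boldsymbol\lambda')$.

Since $E_1>0$, Lagrange duality gives $\beta\ge0$ such that $\tau$ maximizes $B-\beta I_1$ over all triples. Suppose that $\beta=0$ infinitely often. Then $Q_0$ maximizes $Q(g_0)$ over all stationary $Q$. Dividing by $\epsilon$ and using (2.8), we find that $\lambda_0$ maximizes $Q(\partial_v\ell_{\lambda_0})$. This is false, because $Q[\ell_{\lambda_0}+\gamma\partial_v\ell_{\lambda_0}]$ gives a larger value for small $\gamma>0$.

Thus we may take $t=1/\beta$. The maximization separates over the three measures, and Fact 1 gives the first equality in each line of (2.9). The second follows in the same way if $E_2(\boldsymbol\lambda')>0$, and holds with $t'=0$ otherwise.

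By Fact 1, (2.9) implies

$$\ell_{\lambda_2'}-\ell_{\lambda_1}\equiv ug_0,\qquad\ell_{\lambda_1'}-\ell_{\lambda_1}\equiv ug_1,\qquad\ell_{\lambda_2'}-\ell_{\lambda_2}\equiv ug_2.\tag{2.10}$$

Subtracting the third relation from the first gives $\ell_{\lambda_2}-\ell_{\lambda_1}\equiv u(\ell_{\nu_2}-\ell_{\rho_1})$. Hence $u\to1/(q_2-r_1)$. ∎

### C. Proof of Theorem 1

*Part a):* Let $\Omega_j$ and $\Omega_j^+$ be the decision regions. Since $\Omega^+$ selects the largest $f_j$,

$$\frac{P_{\Omega^+}(e|H_i,\boldsymbol\lambda)}{\alpha_i(\boldsymbol\lambda)}\le\sum_j\sum_{z\notin\Omega_j^+}f_j(z)\le\sum_j\sum_{z\notin\Omega_j}f_j(z).\tag{2.11}$$

Given $\gamma>0$, cover $\Lambda^M$ by finitely many cells, say $N_\gamma$, on each of which every $p_j(z|\cdot)$ varies by a factor of at most $e^{n\gamma}$ for large $n$. Then $p_j/\alpha_j$ varies by a factor of at most $e^{2n\gamma}$. At any fixed parameter, its sum over $z\notin\Omega_j$ is one. The right side of (2.11) is therefore at most $MN_\gamma e^{2n\gamma}$, which proves a).

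*Part b):* We claim that, for almost every $(\lambda_0,v)$, no sequence of pairs with contacts satisfies (2.6).

The claim implies that all pairs near such a $\lambda_0$, with direction near $v$, have no contact. For almost every $\lambda_0$, finitely many of these open sets of directions cover all but an arbitrarily small fraction of the sphere. Applying this and Lemma 1 to each ordered pair of classes proves b).

For exponential families with $d\ge2$, the claim is proved in Appendix 1. Suppose here that $W$ is not an exponential family. Then, for almost every $(\lambda_0,v)$,

$$\partial_v^2\ell_{\lambda_0}\notin\operatorname{span}\{\partial_1\ell_{\lambda_0},\dots,\partial_d\ell_{\lambda_0}\}\quad\text{modulo }\equiv.\tag{2.12}$$

Otherwise, analyticity would put every second derivative in this span at every point. The span would then be constant, and $W$ would be an exponential family. Condition (2.12) expresses nonzero statistical curvature in the sense of Efron [16].

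Assume (2.12), and suppose that the pairs in (2.6) have contacts. Pass to a subsequence on which $t$ converges, and write $t,u$ also for the limits. By (2.10) and compactness, $\lambda_1',\lambda_2'\to\lambda_0$. The first-order terms of (2.10) show that they have positions

$$z_1=u(q_1-r_1),\qquad z_2=1+u(r_2-q_2).\tag{2.13}$$

Choose convergent bounded linear functionals $\Pi$, defined modulo $\equiv$, that annihilate all $\partial_j\ell_{\lambda_1}$ and satisfy $\Pi(\partial_v^2\ell_{\lambda_1})=2$. A parameter $\lambda$ with position $q$ has $\Pi(\ell_\lambda-\ell_{\lambda_1})=\epsilon^2(q^2+o(1))$. Applying $\Pi$ to (2.10) gives $z_1^2=u(q_1^2-r_1^2)$ and $z_2^2-1=u(r_2^2-q_2^2)$. By (2.8) and (2.13), these reduce to

$$z_1=q_1+r_1,\qquad z_2+1=r_2+q_2.\tag{2.14}$$

Next, $\ell_{\lambda_1}+tg_1$ differs by $o(\epsilon)$ from $\ell_\lambda$ at $\lambda=\lambda_1+t(\nu_1-\rho_1)$. By (2.9) and the smoothness of $\Psi$, we have $Q_1(\nabla\ell_\lambda)=o(\epsilon)$, so $\nu_1=\lambda+o(\epsilon)$. The same reasoning applies to $Q_2$. Hence

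$$q_1=t(q_1-r_1),\qquad q_2-1=t(r_2-q_2).\tag{2.15}$$

The first equations of (2.13)–(2.15) give $u=2t-1$. The second equations give $u=2t+1$. This contradiction proves the claim.

*Part c)* is proved in Appendix 2. ∎

## III. Discussion

Theorem 1 does not contradict the finite-sample optimality of the Bayesian rule, because $\Omega^+$ may lose a subexponential factor. Under a continuous prior, the Bayes risk is governed by sources that nearly coincide, and for them this factor matters. It has no effect on the exponent for fixed sources.

### A. Memoryless Sources

For memoryless sources, the gain is not confined to nearby pairs.

*Theorem 2:* Assume A1, let $\Lambda$ be the family of all memoryless sources on $\boldsymbol U$, and let $\Omega$ be of Bayesian type. Then $\Omega^+$ has no loss. It gains at every $\boldsymbol\lambda$ with positive letter probabilities such that, for all $i\ne j$, the ratio $\lambda_i(a)/\lambda_j(a)$ takes at least five distinct values. In particular, it gains almost everywhere if $|\boldsymbol U|\ge5$.

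*Proof:* On the data with given types, $p_j(z|\cdot)$ is a single function of the parameters. Each tuple of types therefore contributes at most one to $\sum_{z\notin\Omega_j}f_j(z)$, and the right side of (2.11) is polynomial in $n$. If $\alpha_i(\boldsymbol\lambda)=0$, then $f_i$ is the only infinite score on the support of $p_i(\cdot|\boldsymbol\lambda)$, so $\Omega^+$ makes no error there either. Thus there is no loss.

Now let $Q_k$ denote distributions on $\boldsymbol U$, let $D$ be the usual divergence, and put $R_i=(Q_0+c_iQ_i)/(1+c_i)$. Then

$$J_i=D(Q_0\|R_i)+c_iD(Q_i\|R_i)=(1+c_i)H(R_i)-H(Q_0)-c_iH(Q_i)$$

is convex and bounded. Fix $\boldsymbol\lambda$ as in the theorem and use the definitions (2.2). The function $I_1$ is continuous and $E_1>0$. The statements about $H_1$ in (2.3) and (2.4) still hold.

We claim that for every $\tau\in K_1$ there is a triple $\tilde\tau$, with the same $Q_1$ and $R_2$, such that

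$$G(\tilde\tau)<0,\qquad J_2(\tilde\tau)<J_2(\tau).\tag{3.1}$$

If $G(\tau)<0$, move $Q_0$ and $Q_2$ slightly toward $R_2$. It remains to treat $G(\tau)=0$.

*Step 1: $Q_0$ differs from $Q_1$ and $Q_2$.* Otherwise $J_1=J_2=0$ and all three coincide. If $Q_0\ne\lambda_1$, replace $Q_1$ by $\lambda_1$. If $Q_0=\lambda_1$, move $Q_0=Q_2$ slightly toward $\lambda_2$. Either change makes $G>0$ and lowers $I_1$, contrary to $\tau\in K_1$.

Consequently, moving $Q_2$ a fraction $\gamma$ of the way toward $Q_0$ raises $G$ by at least $\gamma J_2>0$, and raises $I_1$ by at most $O(\gamma)$. The same holds at nearby triples. Hence $I_1(\tau)=E_1$, and $\tau$ is a local minimizer of $I_1$ on $\{G\ge0\}$.

*Step 2: $Q_2$ and $Q_0$ are positive.* If $Q_2$ has a zero, mix a fraction $\gamma$ of $\lambda_2$ into it. This lowers $I_1$ by an amount of order $\gamma\log(1/\gamma)$. By convexity of $J_2$, it lowers $G$ by at most $O(\gamma)$. The move in Step 1 restores $G>0$ at cost $O(\gamma)$, which is a contradiction.

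The same argument, with $\lambda_1$, applies to $Q_0$. Here $H(Q_0)$ cancels in $G$, the term $H(R_2)$ is smooth because $Q_2$ is positive, and $H(R_1)$ is concave.

*Step 3: Stationarity.* Hold the support of $Q_1$ fixed. The gradient of $G$ with respect to $Q_2$ is nonzero. Thus there is a multiplier $t$, nonzero since $E_1>0$, such that up to additive constants

$$\log\frac{Q_0}{\lambda_1}\equiv t\log\frac{R_2}{R_1},\qquad\log\frac{Q_1}{\lambda_1}\equiv t\log\frac{Q_1}{R_1},\qquad\log\frac{Q_2}{\lambda_2}\equiv t\log\frac{R_2}{Q_2}.\tag{3.2}$$

The middle relation holds on the support of $Q_1$.

With $Q_1$ and $R_2$ fixed, the gradients of $J_2$ and $G$ with respect to $Q_0$ are $\log(Q_0/Q_2)$ and $\log(Q_2/R_1)$. The first is nonconstant by Step 1. So is the second, since $Q_2=R_1$ would give $J_2\le D(Q_0\|R_1)<J_1$. If they are linearly independent modulo constants, some direction lowers both $J_2$ and $G$, and (3.1) holds. Otherwise, for some $t'\ne0$,

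$$\log(Q_0/Q_2)\equiv t'\log(R_1/Q_2).\tag{3.3}$$

*Step 4: Relation (3.3) is impossible.* For each letter, put $\xi=\log(Q_1/Q_0)\in[-\infty,\infty)$ and $\zeta=\log(Q_2/Q_0)$. Let $k_i(w)=\log(1+c_ie^w)$.

By (3.3), $(1-t')\zeta+t'k_1(\xi)$ is constant. Since $Q_1\ne Q_0$, we have $t'\ne1$. Hence $\zeta=\zeta(\xi)=b-\beta k_1(\xi)$ for constants $b$ and $\beta\ne0$. The outer relations in (3.2) now show that $\lambda_1/\lambda_2$ is a function of $\xi$. The first two show that

$$F(\xi)=(1-t)\xi+tk_2(\zeta(\xi))$$

has the same value at all letters with finite $\xi$.

Now $F'=1-t-t\beta\,k_1'(\xi)k_2'(\zeta(\xi))$, and

$$\frac d{d\xi}\log[k_1'(\xi)k_2'(\zeta(\xi))]=1-k_1'(\xi)-\beta k_1'(\xi)[1-k_2'(\zeta(\xi))].$$

The right side is positive if $\beta<0$ and strictly decreasing if $\beta>0$. Thus $F'$ has at most two zeros, and $F$ takes each value at most three times. Allowing for $\xi=-\infty$, the ratio $\lambda_1/\lambda_2$ takes at most four values. This contradicts the hypothesis and proves (3.1).

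*Step 5: The gain.* Each move used to obtain (3.1) can also be made from nearby triples. By compactness, both inequalities in (3.1) can be met with a fixed margin $\eta>0$ throughout an open neighborhood $N$ of $K_1$. For an empirical $\tau\in N$, round $\tilde\tau$ to types that preserve the pooled letter counts of $(x,y_2)$.

Under $H_2$, and for every $\boldsymbol\lambda'$, individual sequences of types $\tau$ and $\tilde\tau$ are then equally probable. There are at least $e^{n\eta-o(n)}$ times as many of the latter, and $\Omega$ errs on all of them. It follows that the sum of $f_2(z)$ over data with $\tau\in N$ is at most $e^{-n\eta+o(n)}$. Under $H_1$, therefore,

$$\Pr\{\Omega^+\text{ selects }2\}\le\Pr\{\tau\notin N\}+\alpha_1(\boldsymbol\lambda)e^{-n\eta+o(n)}.$$

The first term has exponent greater than $E_1$. Applying this to every ordered pair of classes completes the proof. ∎

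### B. Unequal Training Lengths

Theorems 1 and 2 protect each class separately and do not quantify the gain. When only the average error probability matters, unequal training lengths allow an explicit gain, even in one-parameter families.

*Theorem 3:* Assume A1–A3 with $M=2$ and $c_1<c_2$. Let $\Omega$ be of Bayesian type, let $\lambda_0\in W$, and let

$$1<\Gamma<\Gamma^*=\frac{2s_2(1+\sqrt{s_1s_2})}{s_1+s_2+2s_1s_2}.\tag{3.4}$$

There is a rule whose error probability, averaged over the two hypotheses, is at most $e^{o(n)}$ times that of $\Omega$ at every pair in $\Lambda^2$. At every pair of distinct sources close enough to $\lambda_0$, its exponent is at least $\Gamma$ times that of $\Omega$.

The factor $\Gamma^*$ always exceeds one. It is about $1.27$ for $(c_1,c_2)=(1,5)$, and it tends to 2 as $c_1\to0$ with $c_2$ fixed.

*Proof:* Put $E=\min(E_1,E_2)$ and $\tau_0=(\lambda_0,\lambda_0,\lambda_0)$. By (2.3), $E$ bounds the exponent of $\Omega$ from above. We first show that

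$$I_i(\tau_0;\boldsymbol\lambda)>E_i(\boldsymbol\lambda)\quad\text{if }\boldsymbol\lambda\ne(\lambda_0,\lambda_0).\tag{3.5}$$

By symmetry, take $i=1$. If $\lambda_1\ne\lambda_0$, the triple $(\lambda_0,\lambda_1,\lambda_0)$ has $G>0$ and a smaller value of $I_1$ than $\tau_0$.

If $\lambda_1=\lambda_0\ne\lambda_2$, let $Q=Q[(1-\gamma)\ell_{\lambda_0}+\gamma\ell_{\lambda_2}]$ for small $\gamma>0$. By Fact 1, $D(Q\|\lambda_0)=O(\gamma^2)$, while $D(Q\|\lambda_2)$ is below $D(\lambda_0\|\lambda_2)$ by an amount of order $\gamma$. Choose $Q_1\in W$ very close to $\lambda_0$ and different from $\nu(Q)$. Then $(Q,Q_1,Q)$ has $G>0$ and a smaller value of $I_1$ than $\tau_0$. This proves (3.5).

Near $\tau_0$, consider the rule that selects the class with the smaller $|\nu_0-\nu_i|$. An error under $H_1$ implies

$$|\lambda_2-\lambda_1|\le2|\nu_0-\lambda_1|+|\nu_1-\lambda_1|+|\nu_2-\lambda_2|,$$

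and similarly under $H_2$. By (2.5) and the Cauchy–Schwarz inequality, an error under $H_i$ requires

$$I_i\ge\frac{(1+o(1))|\lambda_2-\lambda_1|^2}{2(4+1/c_1+1/c_2)}=(\Gamma^*+o(1))E(\boldsymbol\lambda).$$

The equality uses (2.7) and its counterpart for $E_2$. Hence there are an open neighborhood $V$ of $(\lambda_0,\lambda_0)$ and a closed neighborhood $N$ of $\tau_0$ such that these errors inside $N$ have exponent at least $\Gamma E$ for all $\boldsymbol\lambda\in V$.

By (3.5), compactness, and lower semicontinuity, we can shrink $N$ so that $I_i\ge E$ on $N\times(\Lambda^2\setminus V)$. Use the new rule inside $N$ and $\Omega$ outside it. The added errors have exponent at least $E$ for every pair. For pairs close enough to $(\lambda_0,\lambda_0)$, the event $\tau\notin N$ has exponent greater than $\Gamma E$, which completes the proof. ∎

The rule used inside $N$ is a local form of the plug-in rule. In this setting, switching from the Bayesian rule to the plug-in rule on nearly indistinguishable data is an improvement.

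*Comment:* The ratio of exponents can be arbitrarily large. Take all binary memoryless sources, each identified with its probability of the letter 1. Let $c_2=1$ and $c_1=c$. Modify $\Omega$ to select class 2 whenever $Q_1\le1/4$ and both $Q_0$ and $Q_2$ are within a small fixed $\eta$ of $1/2$.

For small $c$, every such triple satisfies

$$D(Q_0\|\lambda_1)+cD(Q_1\|\lambda_1)\ge cD(Q_2\|\lambda_1).$$

The second term suffices if $|\lambda_1-1/2|\le2\eta$, and the first suffices otherwise. Thus $I_1\ge D(Q_2\|\lambda_2)+cD(Q_2\|\lambda_1)\ge E_2$. The last inequality follows from the triple $(Q_2,Q_2,\lambda_2)$, perturbed if necessary. The exponent of the average error is therefore nowhere reduced.

At $\boldsymbol\lambda=(0,1/2)$, the modified rule has an exponent bounded away from zero as $c\to0$. The exponent of $\Omega$ is $O(c)$. Indeed, $J_1\le c\log2$ for $Q_1=0$ and $Q_0\le1/2$, so a downward deviation of order $\sqrt c$ in $Q_0$ causes an error under $H_2$.

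## IV. Application to Hidden Markov Models

*Corollary:* Assume A1 and $|\boldsymbol U|\ge2$. Let $\Lambda$ consist of the stationary sources in one of the following models, with all transition and output probabilities at least $\delta>0$:

1) memoryless sources with $|\boldsymbol U|\ge3$;

2) Markov sources of a fixed order $k\ge1$;

3) HMM's with a fixed number $S\ge2$ of states.

Suppose that $\delta<1/|\boldsymbol U|$, and in the third case also that $\delta<1/S$. Then, for every $M\ge2$, every rule of Bayesian type is exponentially inadmissible.

*Proof:* By Theorem 1, it suffices to verify A2 and to find a regular piece with $d\ge2$. In the first two cases, the interior of the parameter set is such a piece.

An HMM is a function of the Markov chain of state–output pairs, whose transition probabilities here are positive. For such chains, Han and Marcus [17] showed that $\ell_\lambda$ depends analytically on the parameters, locally, as an element of a Hölder space. By compactness one Hölder space serves for all parameters, and A2 follows.

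Two $S$-state HMM's with the same distribution on blocks of length $2S$ are the same source [18]. Thus $\Lambda$ is homeomorphic to the image $X$ of the parameter set under the rational map to block probabilities. The set $X$ is semialgebraic, and its dimension $d$ is the maximal rank of this map on the interior of the parameter set.

We have $d\ge2$. To see this, take an interior parameter whose transition matrix $A$ has equal rows, and whose states do not all emit the letter $a$ with the same probability. Replacing $A$ by $(1-\gamma)A+\gamma I$ changes $P(aa)$ to first order and preserves $P(a)$. The output probabilities can be used to change $P(a)$.

Choose a $d$-dimensional slice of interior parameters that the map embeds in $X$. The points at which $X$ is not locally a $d$-dimensional manifold form a set of smaller dimension [19]. A connected open part $W$ of the slice therefore has an image that is open in $X$.

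Finally, if $\partial_v\ell_\lambda\equiv0$ at a point of $W$, then Fact 1 shows that every block probability has zero derivative in direction $v$. This forces $v=0$, so the Fisher information is nonsingular and A3 holds. ∎

## V. Conclusions

For the regular multiparameter families considered here, the Bayesian and AB rules are exponentially inadmissible. Reweighting the likelihood by their own error probabilities lowers no error exponent and raises all of them on an open set of sources. Among regular families, the one-parameter exponential families are the only ones in which nearby pairs admit no such improvement.

Several questions remain. A gain at almost every choice of sources has been proved only for memoryless sources on at least five letters. For Markov sources and HMM's it has been proved for nearby sources, and its size in Theorems 1 and 2 may be small. We have not shown that $\Omega^+$ is itself admissible or efficiently computable. Continuous alphabets and left–right HMM's are not covered.

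## Appendix

### 1. Exponential Families with $d\ge2$

We prove the claim in part b) of Theorem 1 for this case. Write $\ell_\lambda\equiv b_0+\theta(\lambda)\cdot\boldsymbol b$ and $\psi(\theta)=\Psi(b_0+\theta\cdot\boldsymbol b)$. Use the mean $m=\nabla\psi(\theta)$ as the local coordinate. The convex conjugate $\phi$ of $\psi$ is analytic, with $\theta=\nabla\phi(m)$. For $Q$ near $\lambda_0$,

$$L(Q)=Q(b_0)+\phi(Q(\boldsymbol b)).$$

Suppose that the pairs in (2.6) have contacts. By Lemma 3, the $Q_k$ belong to $W$. Put the origin at the mean of $Q_0$, subtract the affine part of $\phi$, and make its Hessian there the identity. Let $T$ and $F$ be its third and fourth derivative tensors at the origin. Then

$$\Theta(a)\triangleq\nabla\phi(a)=a+\tfrac12T(a,a)+\tfrac16F(a,a,a)+O(|a|^4).$$

Let $a_1,a_2$ be the means of $Q_1,Q_2$. The mean of $\rho_i$ is $s_ia_i$. Subtracting natural parameters in (2.9) gives

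$$(1-t)\Theta(a_1)+t\Theta(s_2a_2)=0,\qquad(1-t')\Theta(a_2)+t'\Theta(s_1a_1)=0.\tag{A.1}$$

Also,

$$J_i=c_i\phi(a_i)-(1+c_i)\phi(s_ia_i)=s_i\left[\tfrac12|a_i|^2+\tfrac{1+s_i}6T(a_i,a_i,a_i)\right]+O(|a_i|^4).\tag{A.2}$$

Write $a_1=\xi v$ and $a_2=-\zeta(v+w)$, where now $v=a_1/|a_1|$ and $w\perp v$. By Lemma 2, $w\to0$ and $\xi/\zeta\to\sigma_2/\sigma_1$. The vector $v$ converges, up to sign, to the direction in (2.6).

Let $\perp$ denote projection orthogonal to $v$, and put

$$\begin{gathered}\kappa=T(v,v,v),\qquad\pi=T(v,v)_\perp,\\Aw=T(v,w)_\perp-\tfrac12\kappa w,\qquad\chi=\tfrac16F(v,v,v)_\perp-\tfrac14\kappa\pi.\end{gathered}$$

The component of $\Theta(r(v+w))$ orthogonal to $v$, divided by its component along $v$, is

$$\Phi(r,w)=w+\tfrac12r\pi+rAw+r^2\chi+O\big((|r|+|w|)^3\big).$$

By (A.1), $\Phi(\xi,0)=\Phi(-s_2\zeta,w)$ and $\Phi(s_1\xi,0)=\Phi(-\zeta,w)$. The first equation gives $w=\frac12(\xi+s_2\zeta)\pi+O(\xi^2)$. Their difference gives

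$$\tfrac12[(1-s_1)\xi-(1-s_2)\zeta]\pi+[(1-s_1^2)\xi^2+(1-s_2^2)\zeta^2]\chi-(1-s_2)\zeta Aw=O(\xi^3).\tag{A.3}$$

If $c_1\ne c_2$, the first bracket has exact order $\xi$, because $(1-s)/\sqrt s$ is strictly decreasing. In the limit we obtain

$$T(v,v)_\perp=0.\tag{A.4}$$

If $c_1=c_2$, write $s=s_1=s_2$. The equality $J_1=J_2$ and (A.2) give $\xi-\zeta=-\frac13(1+s)\kappa\xi^2+O(\xi^3)$. Dividing (A.3) by $(1-s^2)\xi^2$ and passing to the limit yields $-\kappa\pi/6+2\chi-A\pi/2=0$. Since $T(v,v)=\kappa v+\pi$, this is

$$\big[4F(v,v,v)-6T(v,T(v,v))+\kappa T(v,v)\big]_\perp=0.\tag{A.5}$$

Both (A.4) and (A.5) are analytic conditions on $(\lambda_0,v)$. It remains to show that neither holds identically. We show that either would force $T=0$ throughout $W$.

If (A.4) holds for all $v$, then $\kappa$ has zero tangential gradient on the unit sphere. The sphere is connected and $\kappa$ is odd, so $T=0$.

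If (A.5) holds for all $v$, then

$$6F(v,v,v,v)-9|T(v,v)|^2+\kappa^2$$

has zero tangential gradient, and so equals a constant $C$ on the sphere. As polynomials in $v$,

$$T(v,v,v)^2=|v|^2\big(C|v|^4-6F(v,v,v,v)+9|T(v,v)|^2\big).$$

For $d\ge2$, the polynomial $|v|^2$ is irreducible over the reals, so it divides $T(v,v,v)$. This is the classical condition that characterizes quadrics in affine differential geometry [20], but we can finish directly.

With $g=\nabla^2\phi$, divisibility at every point means that

$$T_{ijk}=g_{ij}l_k+g_{ik}l_j+g_{jk}l_i\tag{A.6}$$

for a smooth covector field $l$. At a given point take $g=I$, and let $v,w$ be orthonormal. Write $l_v=l(v)$ and $N(v,w)=\partial_wl_v$. Differentiating (A.6), with $\partial g=T$, gives

$$F(v,v,v,w)=3l_vl_w+3N(v,w),\qquad F(v,v,w,v)=5l_vl_w+N(w,v).$$

Since $F$ is symmetric, $3N(v,w)-N(w,v)=2l_vl_w$. Interchanging $v$ and $w$ and solving gives $N(v,w)=l_vl_w$. Hence $F(v,v,v,w)=6l_vl_w$.

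Equation (A.6) also gives $T(v,T(v,v),w)=4l_vl_w$ and $\kappa T(v,v,w)=3l_vl_w$. The $w$ component of (A.5) is therefore

$$(24-24+3)\,l_vl_w=0.$$

This holds for all orthonormal $v,w$, so $l=0$ and again $T=0$.

Thus in either case $\phi$ would be quadratic, as it is for a Gaussian location family. Then $\psi$ would be a positive definite quadratic on an open set, and by analyticity on all of $\boldsymbol R^d$. But $\psi$ is Lipschitz, because $\boldsymbol b$ is bounded. This contradiction proves the claim. ∎

### 2. One-Parameter Exponential Families

We prove part c) of Theorem 1. By symmetry, take $i=1$. It suffices to show that every sequence (2.6) has a subsequence along which the assertion eventually holds.

Let $\tau$ minimize $I_1(\cdot;\boldsymbol\lambda)$ over $\{G\ge0\}$. Replacing each $Q_k$ by the member of $W$ with the same mean preserves $G$ and does not increase $I_1$. We may therefore regard $\tau$ as a point of $\boldsymbol R^3$ in mean coordinates. By convexity of $I_1$, it lies on $G=0$.

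By Lemma 2, the numbers $a_1,a_2$ of Appendix 1 have opposite signs. The second equation of (A.1) thus has a solution $t'\in(0,1)$. Define $\boldsymbol\lambda'$ by

$$\begin{aligned}\theta(\lambda_1')&=\theta(Q_1)+t'[\theta(Q_1)-\theta(\rho_1)],\\\theta(\lambda_2')&=\theta(Q_0)+t'[\theta(\rho_2)-\theta(\rho_1)].\end{aligned}$$

These sources lie within $O(\epsilon)$ of $\lambda_1$, and by (2.8) their distance has exact order $\epsilon$. Each $Q_k$ now equals the last expression in its line of (2.9). Equivalently, $\tau$ is a critical point of $I_2(\cdot;\boldsymbol\lambda')$ on the surface $G=0$.

Let $\tau'$ minimize $I_2(\cdot;\boldsymbol\lambda')$ over $\{G\le0\}$, again with components in $W$. It is also such a critical point. Rescale the coordinates by $\epsilon$ and the functions by $\epsilon^2$. Along a subsequence, $I_2$ and $G$ converge with two derivatives to quadratics, and the limit of $I_2$ is strictly convex.

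By Lemma 2 and its counterpart for $H_2$, both $\tau$ and $\tau'$ converge to points of the plane $\sigma_1(q_0-q_1)=\sigma_2(q_2-q_0)$ at which the limit of $G$ has nonzero gradient. The limit of $I_2$ has only one critical point on this plane, and it is nondegenerate. By the implicit function theorem, $\tau=\tau'$ eventually.

The large deviations upper bound shows that $\Omega$ has exponent at least $I_1(\tau;\boldsymbol\lambda)$ under $(H_1,\boldsymbol\lambda)$, and at least $I_2(\tau;\boldsymbol\lambda')$ under $(H_2,\boldsymbol\lambda')$. Suppose that $\Omega'$ satisfies (1.3) for $i=1$. Its exponent $a$ under $(H_1,\boldsymbol\lambda)$ then exceeds $I_1(\tau;\boldsymbol\lambda)$. Move $\tau$ slightly, in mean coordinates, toward the zero of $I_2(\cdot;\boldsymbol\lambda')$. This gives a triple $\tilde\tau$ of sources in $W$ with

$$I_1(\tilde\tau;\boldsymbol\lambda)<a,\qquad I_2(\tilde\tau;\boldsymbol\lambda')<I_2(\tau;\boldsymbol\lambda').$$

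Under data drawn from $\tilde\tau$, the normalized log likelihood ratios against the two hypotheses converge in probability to the left sides of these inequalities. By a change of measure, the first inequality forces $\Omega'$ to select class 1 with probability tending to one under $\tilde\tau$. A second change of measure gives

$$P_{\Omega'}(e|H_2,\boldsymbol\lambda')\ge\exp\{-n[I_2(\tilde\tau;\boldsymbol\lambda')+o(1)]\}.$$

This is exponentially larger than $\alpha_2(\boldsymbol\lambda')$, so $\Omega'$ has a loss. ∎

## References

[1] N. Merhav and Y. Ephraim, "A Bayesian classification approach with application to speech recognition," *IEEE Trans. Signal Processing*, vol. 39, no. 10, 1991.

[2] A. Nádas, "Optimal solution of a training problem in speech recognition," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 33, no. 1, 1985.

[3] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inform. Theory*, vol. 48, no. 6, 2002.

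[4] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inform. Theory*, vol. 34, no. 2, 1988.

[5] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inform. Theory*, vol. 35, no. 2, 1989.

[6] L. Zhou, V. Y. F. Tan, and M. Motani, "Second-order asymptotically optimal statistical classification," arXiv:1806.00739, 2018.

[7] E. Levitan and N. Merhav, "A competitive Neyman–Pearson approach to universal hypothesis testing with applications," *IEEE Trans. Inform. Theory*, vol. 48, no. 8, 2002.

[8] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213, 2024.

[9] O. Zeitouni, J. Ziv, and N. Merhav, "When is the generalized likelihood ratio test optimal?" *IEEE Trans. Inform. Theory*, vol. 38, no. 5, 1992.

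[10] O. Shayevitz and M. Feder, "Universal decoding for frequency-selective fading channels," *IEEE Trans. Inform. Theory*, vol. 51, no. 8, 2005.

[11] B. Kelly, T. Tularak, A. B. Wagner, and P. Viswanath, "Universal hypothesis testing in the learning-limited regime," in *Proc. IEEE Int. Symp. Inform. Theory*, 2010.

[12] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," arXiv:2306.11085, 2023.

[13] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1956.

[14] W. Parry and M. Pollicott, *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics*, Astérisque, vol. 187–188, 1990, chs. 2–4.

[15] Y. Kifer, "Large deviations in dynamical systems and stochastic processes," *Trans. Amer. Math. Soc.*, vol. 321, no. 2, 1990.

[16] B. Efron, "Defining the curvature of a statistical problem (with applications to second order efficiency)," *Ann. Statist.*, vol. 3, no. 6, 1975.

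[17] G. Han and B. Marcus, "Analyticity of entropy rate of hidden Markov chains," *IEEE Trans. Inform. Theory*, vol. 52, no. 12, 2006.

[18] A. Paz, *Introduction to Probabilistic Automata*. New York: Academic, 1971.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[20] K. Nomizu and T. Sasaki, *Affine Differential Geometry*. Cambridge: Cambridge Univ. Press, 1994.
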